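\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Hidden Rotations of the Wasserstein Shadow]{Hidden Rotations of the Wasserstein Shadow and the Sample Complexity of Unpaired Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
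In this paper, we determine the high-dimensional sample complexity of transfer learning through the Wasserstein shadow, in Kim's model with paired source data and unpaired target data. We assume that the source covariates are an $L$-bi-Lipschitz image of the standard Gaussian on $\R^d$, that the source predictor is $1$-Lipschitz with values in $\R^s$, $s\le d$, and that both Brenier potentials have Hessians between $\kappa^{-1}$ and $\kappa$. For any fixed $\kappa,L>1$, however close to one, and $3\le n\le e^{cd}$ observations of each kind, the minimax squared error is of order
\[
\min\Big\{s,\ \frac{d}{\log n}\log\frac{ed}{\log n}\Big\}.
\]
A small fixed error per response coordinate costs polynomially many samples when $s$ is proportional to $d$, and exponentially many when the response is a scalar.

The lower bound comes from Brenier maps that rotate pairs of features in a direction which the samples do not reveal. When $L$ is large in terms of $\kappa$, this gives models with a nearly linear target regression function in which $e^{cd}$ observations of each kind do not determine the sign of the slope, although one paired target observation determines it with high probability. If the source is known exactly, the same holds with $e^{c\sqrt d}$ observations. The lower bounds do not apply to the subclass of log-concave marginals.
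\end{abstract}

\subjclass[2020]{62G05, 49Q22, 62C20}
\keywords{Shadow, Wasserstein projection, Transfer learning, Domain adaptation, Minimax lower bound, Brenier map, High dimension}
\maketitle

\section{Introduction}

In this paper, we ask how many samples are needed to carry a predictor from one population to another by optimal transport when the covariates have many dimensions. The \emph{shadow} of Eckstein and Nutz \cite{EN22} moves a joint law onto new marginals by transporting each marginal optimally. It was brought into statistics by Kim, Kim and Park \cite{KKP26}, and Kim \cite{Kim26} made it the basis of a model of transfer learning. In that model a source predictor $F:\R^d\to\R^s$ becomes the target predictor $G=T_2\circ F\circ T_1^{-1}$, where $T_1$ and $T_2$ are the Brenier maps between the covariate laws and between the response laws. The attraction is that $G$ can be estimated without any paired target observation.

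For Lipschitz $F$, smooth and strongly convex Brenier potentials, and $d,s>4$, the error bound of \cite[Theorem 3.5]{Kim26} is $C(n^{-1/d}+n^{-1/s})$, with $C$ depending on the dimensions. A rate of this form does not decide whether the method can work with fewer than exponentially many samples. Lipschitz regression under the Gaussian measure also has a slow rate in each fixed dimension, yet Bizeul and Klartag \cite{BK25} show that polynomially many samples give any fixed accuracy. One might expect the same of transfer learning when the marginals are nearly Gaussian, especially for a scalar response, where only one real function has to be learned.

We show that this expectation is false, and we find the correct rate. Suppose that the source covariates are a bi-Lipschitz image of the standard Gaussian and that the Brenier maps are bi-Lipschitz. All of these Lipschitz constants may be any fixed numbers larger than one. For $s\le d$ and $3\le n\le e^{cd}$ observations of each kind, the minimax squared error is of order $\min\{s,\frac{d}{\log n}\log\frac{ed}{\log n}\}$ (Theorem~\ref{thm:minimax}). The second term is the error of estimating the whole transport map. It does not decrease when only a few response coordinates are wanted, because a fixed fraction of it can fall on exactly those coordinates. In particular, a scalar response needs $e^{\Theta(d)}$ samples.

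The difficulty does not come from the complexity of $G$. If the bi-Lipschitz constant of the source is large enough, there are models with $F(x)=x_1$ in which $G(u)$ is close to either $u_2$ or $-u_2$. One paired target observation tells which, while $e^{cd}$ source pairs and unpaired target observations do not (Theorem~\ref{thm:sign}). Even with complete knowledge of the source, $e^{c\sqrt d}$ unpaired target observations do not suffice.

The construction uses an oscillating map $P$ from the remaining covariates to the plane. It is nearly zero on Gaussian samples, although its derivative has full rank and varies slowly. Moving a sample a bounded distance along the gradients of $P$ therefore stores a copy of the first two features in the value of $P$. A convex potential can use this copy to rotate the two features. When $P$ is random, the samples look like independent draws from a law that is invariant under rotations of the feature plane. Every such law is also invariant under reflections of that plane, so the direction of the rotation is hidden.

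Optimal transport was proposed for domain adaptation in \cite{CFTR17}, and predictors composed with input and output transformations appear in \cite{CGG23}. Cao, Guo, Tang and Wang \cite{CGTW26} prove upper bounds for scalar responses in fixed dimension, which favor transfer when the densities are smoother than the regression function. Minimax rates for smooth Brenier maps in fixed dimension are due to H\"utter and Rigollet \cite{HR21}, and general entropy bounds to Divol, Niles-Weed and Pooladian \cite{DNP22}. In high dimension, the preprint \cite{Lea26} finds the Wasserstein sample complexity $\exp(\Theta(d^{1/3}\log d))$ for a class of laws with Lipschitz scores. The closest hardness result in spirit is that of Ben-David and Urner \cite{BU12}. It concerns covariate shift, with no transport structure or concentration of measure.

Several ideas in the proofs are borrowed. Lower bounds by comparison of mixtures go back to Le Cam, and were used for Wasserstein distances in \cite{NR22}. Hiding structure in oscillations of a Gaussian is familiar from \cite{DKS17}, where the resulting hardness is computational. Producing a large-scale effect from a product of small oscillations is the idea behind Nash's construction \cite{Nas54}. Our upper bound combines the stability theorem of \cite{Kim26}, Hermite truncation as in \cite{BK25}, and a minimum distance estimator in the manner of \cite{Yat85}. The main contribution is the lower bound.

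\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ is the operator norm of a linear or bilinear map, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.
\item $\gamma_d$ is the standard Gaussian measure on $\R^d$, and $\TV(Q,Q')=\sup_E|Q(E)-Q'(E)|$.
\item We identify $\CC$ with $\R^2$. All inner products and derivatives are real.
\item For $2t\le d$, $\pi_t:\R^d\to\CC^t$ is the map $\pi_t(u)=(u_1+iu_2,\dots,u_{2t-1}+iu_{2t})$.
\item $\Phi_d(\kappa)$ is the set of $\kappa^{-1}$-strongly convex functions on $\R^d$ with $\kappa$-Lipschitz gradient. Bounds on second derivatives of $C^{1,1}$ maps hold almost everywhere.
\item $\mathcal G_d(L)$ is the set of measures $\Psi_\#\gamma_d$, where $\Psi$ is a bijection of $\R^d$ and both $\Psi$ and $\Psi^{-1}$ are $L$-Lipschitz.
\end{itemize}

\subsection{Preliminaries: Shadow and Gaussian Space}
Let $\rho$ be a law on $\R^d\times\R^s$ with finite second moment and marginals $\rho_1,\rho_2$. Take $\varphi_1\in\Phi_d(\kappa)$ and $\varphi_2\in\Phi_s(\kappa)$, and put $T_i=\nabla\varphi_i$ and $\mu_i=(T_i)_\#\rho_i$. Each $T_i$ is then the optimal map from $\rho_i$ to $\mu_i$ for the quadratic cost. The shadow of $\rho$ on the couplings of $\bm\mu=(\mu_1,\mu_2)$ is
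\[
\mathcal S(\rho;\bm\mu)=(T_1\times T_2)_\#\rho .
\]
It is a $W_2$-projection of $\rho$ onto these couplings \cite{EN22}. We use the following stability bound, which builds on \cite{BM25}.

\begin{theorem}[{\cite[Theorem 2.5(ii)]{Kim26}}]\label{thm:kim}
If $(\rho,\bm\mu)$ and $(\rho',\bm\mu')$ are both of the above form, then
\[
W_2\big(\mathcal S(\rho;\bm\mu),\mathcal S(\rho';\bm\mu')\big)\le 2\kappa W_2(\rho,\rho')+\kappa\big(W_2(\mu_1,\mu_1')+W_2(\mu_2,\mu_2')\big).
\]
\end{theorem}

We also use two standard facts about Gaussian measures. If $\Gamma=\sum_{j\ge0}\Gamma_j$ is the Hermite expansion of a Lipschitz map on $\R^d$, grouped by degree, then
\begin{equation}\label{eq:hermite}
\sum_{j\ge1}j\,\|\Gamma_j\|_{L^2(\gamma_d)}^2=\int\|D\Gamma\|_{HS}^2\,d\gamma_d .
\end{equation}
If $Z$ is a real Gaussian variable of variance $v$ and arbitrary mean, then the Fourier series of its periodized density gives, for an absolute constant $C$,
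\begin{equation}\label{eq:wrap}
\TV\big(\mathrm{Law}(Z \bmod 2\pi),\ \mathrm{Uniform}\big)\le Ce^{-v/2}.
\end{equation}

\section{Hidden rotations of Brenier maps}

\subsection{Unknown source}
Fix $\kappa,L>1$. A \emph{regular pair} is an element $(\rho_1,\varphi)$ of $\mathcal G_d(L)\times\Phi_d(\kappa)$, and its target is $\mu_1=(\nabla\varphi)_\#\rho_1$. Put
\begin{equation}\label{eq:angle}
\theta=\min\Big\{\frac\pi2,\ c_0(L-1)\big(1-\kappa^{-1}\big)\Big\},
\end{equation}
where $c_0>0$ is an absolute constant fixed in Lemma~\ref{lem:regular}.

\begin{definition}
A regular pair is \emph{$(t,\eta,\pm)$-rotating} if $(\pi_t)_\#\rho_1=\gamma_{2t}$ and
\[
\big\|\pi_t\circ\nabla\varphi-e^{\pm i\theta}\pi_t\big\|_{L^2(\rho_1)}\le\eta\sqrt t .
\]
\end{definition}

For such a pair, the Brenier map turns each of the first $t$ pairs of features through the angle $\pm\theta$, up to a small error. Given a prior $\Lambda$ on regular pairs, the joint law of $N$ source samples and $N$ target samples is
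\[
Q_N(\Lambda)=\int\rho_1^{\otimes N}\otimes\mu_1^{\otimes N}\,d\Lambda .
\]
The first theorem says that this law need not reveal the sign.

\begin{theorem}[Hidden rotations]\label{thm:hidden}
Let $\kappa,L>1$ and $\eta\in(0,1)$. There is $c=c(\kappa,L,\eta)\in(0,1)$ with the following property. If
\[
1\le t\le cd\qquad\text{and}\qquad \log N\le c\,\frac dt\log(et),
\]
then there are priors $\Lambda^\pm$, concentrated on $(t,\eta,\pm)$-rotating regular pairs, such that
\[
\TV\big(Q_N(\Lambda^+),Q_N(\Lambda^-)\big)\le\eta .
\]
\end{theorem}

\begin{remark}
The angle $\theta$ does not depend on $d$ or $\eta$. It equals $\pi/2$ for every $\kappa>1$ once $L$ is large enough. Thus a Brenier map whose Jacobian is everywhere close to the identity can turn two features through a right angle.
\end{remark}

\subsection{Known source}
Source data are usually far more plentiful than target data. A superpolynomial lower bound remains when the source law is given.

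\begin{theorem}[Hidden rotation with a known source]\label{thm:known}
Let $\kappa,L>1$ and $\eta\in(0,1)$. There is $c=c(\kappa,L,\eta)>0$ such that, for every $d\ge1/c$, there are a measure $\rho_1\in\mathcal G_d(L)$ and priors $\Lambda^\pm$, concentrated on $(1,\eta,\pm)$-rotating regular pairs with this same source $\rho_1$, for which
\[
\TV\big(Q_N(\Lambda^+),Q_N(\Lambda^-)\big)\le\eta\qquad\text{whenever }\log N\le c\sqrt d .
\]
\end{theorem}

\section{Application to Transfer Learning}

Let $1\le s\le d$. We take the model of \cite[Section 3]{Kim26} and add the assumption that the source covariates are a bi-Lipschitz image of a Gaussian.

\begin{definition}
The class $\mathcal M_{d,s}(\kappa,L)$ consists of the quadruples $(\rho_1,F,\varphi_1,\varphi_2)$ such that
\begin{enumerate}
\item[(A1)] $\rho_1\in\mathcal G_d(L)$;
\item[(A2)] $F:\R^d\to\R^s$ is $1$-Lipschitz, and $\rho_2=F_\#\rho_1$ is absolutely continuous;
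\item[(A3)] $\varphi_1\in\Phi_d(\kappa)$ and $\varphi_2\in\Phi_s(\kappa)$.
\end{enumerate}
\end{definition}

The source law is $\rho=(\Id,F)_\#\rho_1$, and the target marginals are $\mu_i=(\nabla\varphi_i)_\#\rho_i$. The shadow is
\[
\mathcal S(\rho;\bm\mu)=(\Id,G)_\#\mu_1,\qquad G=\nabla\varphi_2\circ F\circ(\nabla\varphi_1)^{-1},
\]
and $G$ is $\kappa^2$-Lipschitz. The data are three independent samples of size $n$, drawn from $\rho$, $\mu_1$ and $\mu_2$. The minimax risk is
\[
\mathcal R_n(d,s)=\inf_{\widehat G}\ \sup_{\mathcal M_{d,s}(\kappa,L)}\E\|\widehat G-G\|_{L^2(\mu_1)}^2 ,
\]
where the infimum is over all measurable estimators. For $3\le n\le e^d$, put
\[
r_d(n)=\frac d{\log n}\log\frac{ed}{\log n}.
\]

We begin with the upper bound.

\begin{proposition}[Upper bound]\label{prop:upper}
There is $C=C(\kappa,L)$ such that $\mathcal R_n(d,s)\le Cs$ for every $n\ge1$. Moreover, for every integer $k\ge1$,
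\[
\mathcal R_n(d,s)\le C\,\frac dk\qquad\text{if }\ n\ge\binom{d+k}{k}^{7}.
\]
\end{proposition}

The second bound does not involve $s$. The main theorem shows that it is nevertheless sharp.

\begin{theorem}[Minimax risk]\label{thm:minimax}
For all $\kappa,L>1$ there are $c,C>0$, depending only on $\kappa$ and $L$, such that for $1\le s\le d$ and $3\le n\le e^{cd}$,
\[
c\min\{s,r_d(n)\}\le\mathcal R_n(d,s)\le C\min\{s,r_d(n)\}.
\]
The lower bound already holds when $F$ is a known coordinate projection and $\nabla\varphi_2=\Id$.
\end{theorem}

\begin{corollary}[Sample complexity]\label{cor:complexity}
Let $n_*(d,s,\delta)$ be the least $n$ with $\mathcal R_n(d,s)\le\delta s$. For all $\kappa,L>1$ there are $\delta_0,d_0,c>0$ such that, for $0<\delta<\delta_0$, $d\ge d_0$ and $1\le s\le d$,
\[
c\,\frac ds\log(es)\le\log n_*(d,s,\delta)\le C(\kappa,L,\delta)\,\frac ds\log(es).
\]
\end{corollary}

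\begin{remark}
Take $s=d$ and $F=\nabla\varphi_2=\Id$ in Proposition~\ref{prop:upper}. Then $d^{O(1/\delta)}$ samples estimate the Brenier map from $\mu_1$ to $\rho_1$ with squared error $\delta$ on average over its coordinates. By the lower bound for $s=1$, a prescribed coordinate needs $e^{cd}$ samples. A guarantee for the average coordinate of a transport map therefore gives no guarantee for the predictor that it transfers.
\end{remark}

The last result compares unpaired and paired target data.

\begin{theorem}[The sign of the slope]\label{thm:sign}
Let $\kappa>1$, let $L$ be so large that $\theta=\pi/2$ in \eqref{eq:angle}, and let $\eta\in(0,1)$. There is $c=c(\kappa,L,\eta)>0$ such that, for $d\ge1/c$, there are families $\mathcal M^\pm\subset\mathcal M_{d,1}(\kappa,L)$ in which
\[
F(x)=x_1,\qquad\rho_2=\mu_2=\gamma_1,\qquad \int|G(u)\mp u_2|^2\,d\mu_1(u)\le\eta^2,
\]
and which have the following properties.
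\begin{enumerate}
\item[(i)] If $n\le e^{cd}$, every test between $\mathcal M^+$ and $\mathcal M^-$ based on the three samples errs with probability at least $(1-\eta)/2$ on some model.
\item[(ii)] Given one pair $(U,V)\sim\mathcal S(\rho;\bm\mu)$, the test $\operatorname{sign}(U_2V)$ errs with probability at most $2\sqrt\eta$ on every model.
\end{enumerate}
If $e^{cd}$ is replaced by $e^{c\sqrt d}$ in (i), all the models can be chosen with the same source law $\rho$.
\end{theorem}

\begin{remark}
All the lower bounds persist if independent measurement errors of a fixed law are added to the observations, since an estimator can simulate such errors.
\end{remark}

\section{Proof for hidden rotations}

In this section $C$ denotes an absolute constant, and $C_L$ a constant that depends only on $L$.

\subsection{The construction}
A number $\eps\in(0,\frac12]$ will be chosen small in terms of $\kappa,L,\eta$. Put
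\[
K=\lfloor d/(8t)\rfloor,\qquad m=d-2t-2tK,\qquad\omega=\eps\sqrt K .
\]
We assume $K\ge\eps^{-4}$, which holds if the constant $c$ in the theorems is small. Then $m\ge d/2\ge2tK$ and $\omega\ge1/\eps$. Write a point of $\R^d$ as $(x,z,\zeta)$, where
\[
x=(x_b)_{b\le t}\in\CC^t,\qquad z=(z_{bj})_{b\le t,\,j\le K}\in(\R^2)^{tK},\qquad\zeta\in\R^m .
\]
The variables $z_{b1},\dots,z_{bK}$ will store a copy of $x_b$. The variable $\zeta$ will determine how it is stored.

Fix a nonzero smooth $2\pi$-periodic function $A:\R\to\R$ that vanishes outside $[\frac\pi4,\frac{3\pi}4]+2\pi\mathbb Z$. Define $p:\R^2\to\CC$ by
\[
p(u,v)=A(v)e^{iu}+A(v+\pi)e^{-iu}.
\]
For $\psi\in\mathbb T^2=(\R/2\pi\mathbb Z)^2$, let $p_\psi$ be the function $w\mapsto p(\psi+w)$ on the disc $|w|<\pi/4$.

\begin{lemma}\label{lem:profile}
If $\psi$ is uniform on $\mathbb T^2$ and $\alpha\in\R$, then the random functions $p_\psi$, $\overline{p_\psi}$ and $e^{i\alpha}p_\psi$ have the same law.
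\end{lemma}

\begin{proof}
Write $\psi=(u,v)$. Replacing $v$ by $v+\pi$ conjugates $p_\psi$. If $v\in[0,\pi)$, only the first term of $p$ contributes to $p_\psi$, and if $v\in[\pi,2\pi)$, only the second does. Replacing $u$ by $u+\alpha$ in the first case and by $u-\alpha$ in the second multiplies $p_\psi$ by $e^{i\alpha}$. Both substitutions preserve the uniform measure.
\end{proof}

It follows that $\E p(\psi)=0$ and that the $2\times2$ matrix $\E\,Dp(\psi)Dp(\psi)^{\top}$ is a positive multiple of the identity. We scale $A$ so that it is the identity.

Let $a=(a_{bj}):\R^m\to\CC^{tK}$ be a $C^{1,1}$ map such that, for unit vectors $v$,
\begin{equation}\label{eq:amp}
|a_{bj}|\le C,\qquad\|Da\|\le C\eps^2\sqrt K,\qquad\sum_{b,j}|D^2a_{bj}(v,v)|\le C\eps^4K .
\end{equation}
It will be random in Theorem~\ref{thm:hidden} and constant in Theorem~\ref{thm:known}. Define $P=(P_b)_{b\le t}$ by
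\[
P_b(z,\zeta)=\frac1{\eps K}\sum_{j=1}^Ka_{bj}(\zeta)\,p(\omega z_{bj})\in\CC .
\]
We truncate with the map $\chi(w)=w/\sqrt{1+\eps|w|^2}$ on $\CC$, which acts on $\CC^t$ coordinatewise. It commutes with rotations and with conjugation, and
\begin{equation}\label{eq:chi}
|\chi(w)|\le\min\{|w|,\eps^{-1/2}\},\qquad\|D\chi\|\le1,\qquad\|D^2\chi\|\le C\sqrt\eps,\qquad D\chi(0)=\Id .
\end{equation}
For $\ell>0$ and $q_\pm=e^{\pm i\theta}-1$, put
\begin{align}
\Psi(x,z,\zeta)&=\big(x,\ z+\ell\,\nabla_z\langle\chi(x),P(z,\zeta)\rangle,\ \zeta\big),\label{eq:Psi}\\
\varphi^\pm(x,z,\zeta)&=\tfrac12|(x,z,\zeta)|^2+\ell^{-1}\big\langle\chi(x),\,q_\pm\,\chi(P(z,\zeta))\big\rangle .\label{eq:phi}
\end{align}
The source is $\rho_1=\Psi_\#\gamma_d$. Since $\Psi$ does not change $x$, we have $(\pi_t)_\#\rho_1=\gamma_{2t}$.

\begin{lemma}[Regularity]\label{lem:regular}
There is an absolute constant $C_1$ such that the following holds with $\ell=(L-1)/(2C_1)$ and $c_0=1/(4C_1^2)$. If $\eps$ is small in terms of $L$, then
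\[
\rho_1\in\mathcal G_d(L)\qquad\text{and}\qquad\|D^2\varphi^\pm-\Id\|\le\tfrac12(1-\kappa^{-1}).
\]
In particular, $\varphi^\pm\in\Phi_d(\kappa)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:Pbounds}
\|DP\|\le C,\qquad\|D^2\langle w,P\rangle\|\le C\eps\max_b|w_b|\quad\text{for all }w\in\CC^t .
\end{equation}
The matrix $D_zP$ is block diagonal. Its $b$-th block is the $2\times2K$ matrix
\begin{equation}\label{eq:J}
J_b=K^{-1/2}\big(a_{bj}\,Dp(\omega z_{bj})\big)_{j\le K},
\end{equation}
which has norm at most $C$. The Cauchy--Schwarz inequality in $j$ gives $\|D_\zeta P\|\le C(\eps\sqrt K)^{-1}\|Da\|\le C\eps$.

Now let $\max_b|w_b|\le1$, and consider the Hessian of $\langle w,P\rangle$. Its $zz$ part is block diagonal, of norm at most $C\omega^2/(\eps K)=C\eps$. Its $z\zeta$ part has norm at most $CK^{-1/2}\|Da\|\le C\eps^2$. By the last bound in \eqref{eq:amp}, its $\zeta\zeta$ part has norm at most $C\eps^3$. This proves \eqref{eq:Pbounds}.

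Let $f(x,w)=\langle\chi(x),q_\pm\chi(w)\rangle$. It is a sum of functions of the separate pairs $(x_b,w_b)$. Since $|q_\pm|\le\theta$, \eqref{eq:chi} gives $\|D^2f\|\le C\theta$ and $\max_b|\nabla_{w_b}f|\le\theta\eps^{-1/2}$. By the chain rule and \eqref{eq:Pbounds},
\[
\|D^2\varphi^\pm-\Id\|\le\ell^{-1}\big(C\theta+C\theta\sqrt\eps\big)\le C_1\theta/\ell .
\]

Next, $D\Psi=\Id+M_1+M_2$, where $M_1$ is the derivative of the displacement in $x$ and $M_2$ is its derivative in $(z,\zeta)$. We have $M_1^2=0$. After enlarging $C_1$, \eqref{eq:Pbounds} gives $\|M_1\|\le C_1\ell$ and $\|M_2\|\le C\ell\sqrt\eps$.

With the stated $\ell$ and $c_0$, we obtain $C_1\theta/\ell\le\frac12(1-\kappa^{-1})$ and $\|(\Id+M_1)^{\pm1}\|\le(L+1)/2$. For small $\eps$ it follows that $\|(D\Psi)^{\pm1}\|\le L$ everywhere. By Hadamard's global inverse function theorem, the $C^1$ map $\Psi$ is a bijection, and it and its inverse are $L$-Lipschitz.
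\end{proof}

From now on $\ell$ has this value. Write $\Psi(x,z,\zeta)=(x,\tilde z,\zeta)$, and let $y^\pm=\pi_t\nabla\varphi^\pm(x,\tilde z,\zeta)$. Explicitly,
\begin{equation}\label{eq:y}
y^\pm_b=x_b+\ell^{-1}D\chi(x_b)^\top\big[q_\pm\,\chi(P_b(\tilde z,\zeta))\big].
\end{equation}
This depends on $\zeta$ only through the values $a_{bj}(\zeta)$.

\begin{lemma}[Rotation]\label{lem:rotation}
Suppose that these values are independent random variables with $|a_{bj}|\le C$ and $\E|a_{bj}|^2=1$. Let $(x,z)$ be standard Gaussian and independent of them. Then
\[
\E|y_b^\pm-e^{\pm i\theta}x_b|^2\le C_L\eps\qquad\text{for every }b .
\]
\end{lemma}

\begin{proof}
Both $\eps P_b(z,\zeta)$ and $J_bJ_b^\top$ are averages of $K$ independent bounded terms. If the phases $\omega z_{bj}$ were uniform on $\mathbb T^2$, their means would be $0$ and $\Id$. Hence \eqref{eq:wrap} gives
\[
\eps\|P_b(z,\zeta)\|_{L^2}+\|J_bJ_b^\top-\Id\|_{L^2}\le C\big(K^{-1/2}+e^{-\omega^2/2}\big)\le C\eps^2 .
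\]
The $b$-th block of $\tilde z-z$ is $\ell J_b^\top\chi(x_b)$, and $P_b$ depends on no other block. By Taylor's formula and \eqref{eq:Pbounds},
\[
\big|P_b(\tilde z,\zeta)-P_b(z,\zeta)-\ell J_bJ_b^\top\chi(x_b)\big|\le C\eps\ell^2|x_b|^2 .
\]
Since $|\chi(w)-w|\le C\sqrt\eps|w|^2$, we obtain $\|P_b(\tilde z,\zeta)-\ell x_b\|_{L^2}\le C_L\sqrt\eps$. As $\chi$ is $1$-Lipschitz, also
\[
\|\chi(P_b(\tilde z,\zeta))-\ell x_b\|_{L^2}\le C_L\sqrt\eps .
\]
Insert this in \eqref{eq:y}, and use $\|D\chi(x_b)-\Id\|\le C\sqrt\eps|x_b|$ and $1+q_\pm=e^{\pm i\theta}$.
\end{proof}

The direction of the rotation is hidden by the following observation.

\begin{lemma}[Reflection]\label{lem:reflection}
Let $(y,w)$ be a random vector with $y\in\CC^t$. Suppose that its law is unchanged when each $y_b$ is multiplied by an arbitrary $e^{i\alpha_b}$. Then $(y,w)$ and $(\bar y,w)$ have the same law.
\end{lemma}

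\begin{proof}
Take the $\alpha_b$ independent and uniform. Then $(y,w)$ has the law of $((|y_b|e^{i\alpha_b})_b,w)$, and $-\alpha$ has the same law as $\alpha$.
\end{proof}

Finally we need random maps with bounded derivatives whose values at many points are almost independent. The proof is in Appendix~\ref{app}.

\begin{lemma}[Random maps]\label{lem:field}
Let $16\le k\le m$ and $1\le m'\le m$ be any integers. There are random $C^{1,1}$ maps $H:\R^m\to\R^{m'}$ and $H':\R^m\to\R$ with the following properties, where $C$ and $c_*$ are positive absolute constants.
\begin{enumerate}
\item[(i)] For every realization, $\|DH\|\le C\sqrt k$ and $\|D^2H\|\le Ck/\sqrt m$. The same holds for $H'$.
\item[(ii)] Let $\zeta_1,\dots,\zeta_N\sim\gamma_m$ be independent of each other and of $H$. The law of $(\zeta_j,H(\zeta_j),DH(\zeta_j))_{j\le N}$ is within
\[
CN\big(m^3(2k/m)^{k/2}+e^{-c_*m}\big)
\]
in total variation of the law of $N$ independent copies of
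\begin{equation}\label{eq:ideal}
\big(\zeta,\ g,\ \sqrt k\,|\zeta|^{-1}\,\mathbf G\,\mathrm{proj}_{\zeta^\perp}\big).
\end{equation}
Here $\zeta\in\R^m$, $g\in\R^{m'}$ and $\mathbf G\in\R^{m'\times m}$ are independent and standard Gaussian.
\item[(iii)] Let $\zeta_1,\dots,\zeta_N$ be fixed points at mutual distances at least $\sqrt m$. The law of $(\nabla H'(\zeta_j))_{j\le N}$ is within $CNme^{-k/4}$ in total variation of $\mathcal N(0,\frac km\Id)^{\otimes N}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:hidden}}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
We choose $\eps$ first and then $c$. Let $k=\lfloor\eps^4K\rfloor$. For small $c$ we have $k\ge24$, $k\ge\eps^4d/(32t)$ and $m\ge48^2$.

\emph{Step 1: the random pair.} Take $H:\R^m\to\CC^{tK}$ from Lemma~\ref{lem:field}, with $m'=2tK$. Let $h(w)$ be the positive multiple of $w/\sqrt{1+|w|^2}$ for which $\int|h|^2d\gamma_2=1$, and put $a_{bj}=h(H_{bj})$. Then $|a_{bj}|\le C$ and $\|Da\|\le C\sqrt k$. For a unit vector $v$,
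\[
\sum_{b,j}|D^2a_{bj}(v,v)|\le C|DH\,v|^2+C\sqrt{tK}\,|D^2H(v,v)|\le Ck .
\]
So \eqref{eq:amp} holds, and by Lemma~\ref{lem:regular} the pair $(\rho_1,\varphi^+)$ is regular for every realization of $H$.

\emph{Step 2: the error in Lemma~\ref{lem:field}(ii).} Let $\tau$ be that error bound for $2N$ points. We have $2k/m\le\eps^4/(2t)\le1/(et)$. The function $k\mapsto k\log(m/2k)$ increases for $k\le m/(2e)$, so
\[
(m/2k)^{k/4}\ge(m/48)^6\ge m^3 .
\]
Using also $\log(et)\le t$, we get
\[
\tau\le CN\big((et)^{-k/4}+e^{-c_*m}\big)\le CN\exp\Big(-c'\,\frac dt\log(et)\Big)
\]
with $c'=c'(\eps)>0$. Since $d/t\ge1/c$, for small $c$ this gives $\tau\le\min\{\eps^2,\eta/4\}$.

\emph{Step 3: symmetry of the samples.} Generate each of the $2N$ samples from its own seed $(x,z,\zeta)\sim\gamma_d$. A source sample is $\Psi(x,z,\zeta)$, and a target sample is $\nabla\varphi^+(\Psi(x,z,\zeta))$. Because $\Psi$ does not change $\zeta$, each sample is a fixed function of
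\[
\big(x,z,\zeta,H(\zeta),DH(\zeta)\big).
\]
Replace the $2N$ triples $(\zeta,H(\zeta),DH(\zeta))$ by independent copies of \eqref{eq:ideal}. This changes the joint law of the samples by at most $\tau$. Call the new law $Q^*$. Under $Q^*$ the samples are independent.

Consider one sample. For each $b$, multiply $x_b$ and all the $H_{bj}(\zeta)$ and $DH_{bj}(\zeta)$ by $e^{i\alpha_b}$. This preserves the law of the new inputs. Since $h$ commutes with rotations, it multiplies $P_b(\cdot,\zeta)$ and $DP_b(\cdot,\zeta)$ by $e^{i\alpha_b}$. Now $\chi$ and multiplication by $q_+$ also commute with rotations. By \eqref{eq:Psi} and \eqref{eq:phi}, the $b$-th complex feature of the sample is multiplied by $e^{i\alpha_b}$, and its $z$ and $\zeta$ components are unchanged. This is true for source samples and for target samples.

By Lemma~\ref{lem:reflection}, $Q^*$ is therefore unchanged when the reflection $\mathsf R(x,z,\zeta)=(\bar x,z,\zeta)$ is applied to all the samples.

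\emph{Step 4: the two priors.} Lemma~\ref{lem:rotation} applies when $H(\zeta)$ is replaced by a standard Gaussian vector. In every case $|y_b^+-e^{i\theta}x_b|\le2|x_b|+2\ell^{-1}\eps^{-1/2}$, and $(x,z)$ is independent of $H(\zeta)$. Hence
\[
\E_H\big\|\pi_t\circ\nabla\varphi^+-e^{i\theta}\pi_t\big\|^2_{L^2(\rho_1)}\le C_Lt(\eps+\tau/\eps)\le C_L\,t\eps .
\]
For small $\eps$, Markov's inequality shows that $(\rho_1,\varphi^+)$ is $(t,\eta,+)$-rotating with probability at least $1-\eta/4$. Let $\Lambda^+$ be its law conditioned on this event. Then
\[
\TV(Q_N(\Lambda^+),Q^*)\le\tau+\eta/4\le\eta/2 .
\]

Let $\Lambda^-$ be the image of $\Lambda^+$ under $(\rho_1,\varphi)\mapsto(\mathsf R_\#\rho_1,\varphi\circ\mathsf R)$. Since $\nabla(\varphi\circ\mathsf R)=\mathsf R\circ\nabla\varphi\circ\mathsf R$, the new pair is regular and $(t,\eta,-)$-rotating, and its target is $\mathsf R_\#\mu_1$. Thus $Q_N(\Lambda^-)$ is the reflection of $Q_N(\Lambda^+)$. By Step 3 it is also within $\eta/2$ of $Q^*$.
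\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}
Here the source cannot be random. Instead, the potential adds to $z$ a small displacement that looks like Gaussian noise and conceals the phases.

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Take $t=1$ and $a_{1j}\equiv1$, so that $\rho_1$ is fixed. The variable $\zeta$ is now independent of the others and is not moved, so we omit it. By Lemmas~\ref{lem:regular} and~\ref{lem:rotation}, the pairs $(\rho_1,\varphi^\pm)$ are $(1,\eta,\pm)$-rotating if $\eps$ is small. By \eqref{eq:chi} and \eqref{eq:J} we may also assume that
\begin{equation}\label{eq:small}
\omega|\tilde z_{1j}-z_{1j}|\le C\ell\sqrt\eps<\pi/4\quad\text{for all }j,\qquad|\tilde z-z|\le C\ell\eps^{-1/2}.
\end{equation}

Let $k=\lfloor\sqrt d\rfloor$, and take $H'$ from Lemma~\ref{lem:field} in dimension $2K$. Let $\Lambda^\pm$ be the law of the pair with source $\rho_1$ and potential
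\[
\varphi^\pm(x,z)+\beta\,\frac{\sqrt{2K}}{k}\,H'(z).
\]
The added term has Hessian of norm at most $C\beta$. Choose $\beta=\beta(\kappa)\in(0,1)$ with $C\beta\le\frac12(1-\kappa^{-1})$. Then the pair is regular. The added term does not depend on $x$, so the pair is still $(1,\eta,\pm)$-rotating. The source samples have the same law under both priors and are independent of the target samples, so we only have to compare the target samples.

Let $\psi=\omega z\bmod2\pi\in(\mathbb T^2)^K$. The target sample with seed $(x,z)$ has the form
\[
\Big(y^\pm(x,\psi),\ \ z+\xi^\pm(x,\psi)+\beta\,\frac{\sqrt{2K}}k\,\nabla H'(\tilde z)\Big),
\]
where $\xi^\pm=\tilde z-z+\ell^{-1}\nabla_z\langle\chi(x),q_\pm\chi(P)\rangle$ and the gradient is taken at $\tilde z$.

We make two approximations. First, let $d$ be large. By the second bound in \eqref{eq:small} and the lower tail of the $\chi^2$ distribution, the $N$ points $\tilde z$ are at mutual distances at least $\sqrt{2K}$, except with probability $N^2e^{-c''d}$, where $c''>0$ is absolute. Condition on the seeds and apply Lemma~\ref{lem:field}(iii). At a cost of $N^2e^{-c''d}+CNde^{-k/4}$ in total variation, we may replace the terms containing $H'$ by independent vectors $\sigma g$, where $g$ is standard Gaussian and $\sigma^2=\beta^2/k$.

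Second, given $z+\sigma g$, the $2K$ coordinates of $z$ are independent Gaussian variables of variance $v=\sigma^2/(1+\sigma^2)$. We have $\omega^2v\ge c'\sqrt d$, with $c'=c'(\eps,\beta)>0$. By \eqref{eq:wrap}, at a further cost of $CNde^{-c'\sqrt d/2}$, we may take $\psi$ to be uniform and independent of $(x,z+\sigma g)$ in every sample.

After these replacements the samples are independent copies of $(y^\pm,\xi^\pm+\sqrt{1+\sigma^2}\,g')$. Here $g'$ is standard Gaussian and independent of $(x,\psi)$. It remains to show that $(y^+,\xi^+)$ and $(y^-,\xi^-)$ have the same law when $\psi$ is uniform.

By the first bound in \eqref{eq:small}, $(y^\pm,\xi^\pm)$ is determined by $x$ and the functions $p_{\psi_1},\dots,p_{\psi_K}$. Multiplying $x$ and all these functions by $e^{i\alpha}$ multiplies $y^\pm$ by $e^{i\alpha}$ and leaves $\xi^\pm$ unchanged. Conjugating them turns $(y^-,\xi^-)$ into $(\overline{y^+},\xi^+)$, because $q_-=\overline{q_+}$. By Lemma~\ref{lem:profile}, both operations preserve the law of the inputs. Together with Lemma~\ref{lem:reflection}, this gives
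\[
(y^+,\xi^+)\overset{d}{=}(\overline{y^+},\xi^+)\overset{d}{=}(y^-,\xi^-).
\]
For small $c$, $d\ge1/c$ and $\log N\le c\sqrt d$, the errors above sum to at most $\eta/2$ under each prior.
\end{proof}

\section{Proof for transfer learning}

\subsection{Proof of Proposition~\ref{prop:upper}}
We first estimate a Lipschitz image of the Gaussian in $W_2$.

\begin{lemma}\label{lem:learn}
Let $k\ge1$, $B=\binom{d+k}k$, $n\ge B^7$ and $d'\le2d$. There is an estimator $\hat\nu$, based on $n$ samples from $\nu$, such that $\E W_2^2(\hat\nu,\nu)\le Cd/k$ whenever $\nu=\Gamma_\#\gamma_d$ for a $1$-Lipschitz map $\Gamma:\R^d\to\R^{d'}$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_n$ be the samples, let $\bar Z$ be their mean, and put $\Gamma^\circ=\Gamma-\E Z_1$. Let $\mathrm{pr}$ be the projection onto the closed ball $\mathbb B$ of radius $M=\sqrt{dk}$ about $0$, and put $\nu_0=(\mathrm{pr}\circ\Gamma^\circ)_\#\gamma_d$. By \eqref{eq:hermite} and Gaussian concentration,
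\begin{equation}\label{eq:trunc}
\E|\bar Z-\E Z_1|^2\le\frac dn,\qquad W_2^2(\nu_0,\Gamma^\circ_\#\gamma_d)\le\frac{1}{M^2}\int|\Gamma^\circ|^4d\gamma_d\le C\,\frac dk .
\end{equation}

By \eqref{eq:hermite} again, $\Gamma^\circ$ is within $\sqrt{d/k}$ in $L^2(\gamma_d)$ of a polynomial map of degree at most $k$ and norm at most $\sqrt d$. Such maps form a ball in a space of dimension at most $2dB$. Take a $\sqrt{d/k}$-net of this ball, and push $\gamma_d$ forward by its elements followed by $\mathrm{pr}$. We obtain a set $\mathcal V$ of probability measures on $\mathbb B$, not depending on $\Gamma$, with
\[
\log|\mathcal V|\le2dB\log(3\sqrt k)\le CB^3 .
\]
Some $\nu_*\in\mathcal V$ satisfies $W_2^2(\nu_*,\nu_0)\le4d/k$.

For a bounded function $g$ on $\mathbb B$, put $g^\flat(u)=\inf_{w\in\mathbb B}[g(w)+2|u-w|^2]$. For $\lambda,\lambda'\in\mathcal V$, Kantorovich duality gives continuous functions $f,f'$ on $\mathbb B$ with
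\[
f(u)+f'(v)\le|u-v|^2,\qquad\int f\,d\lambda+\int f'\,d\lambda'=W_2^2(\lambda,\lambda').
\]
The function $g(w)=\sup_{u\in\mathbb B}[f(u)-2|u-w|^2]$ is $8M$-Lipschitz on $\mathbb B$ and satisfies $g^\flat\ge f$. Since $|u-v|^2\le2|u-w|^2+2|v-w|^2$, it also satisfies $(-g)^\flat\ge f'$. Let $\mathcal T$ consist of all these functions $g$ and their negatives.

Let $\tilde\nu$ be the empirical measure of the points $\mathrm{pr}(Z_j-\bar Z)$, and put
\[
\Delta(\lambda)=\max_{g\in\mathcal T}\Big[\int g^\flat\,d\lambda-\int g\,d\tilde\nu\Big].
\]
By construction, $W_2^2(\lambda,\lambda')\le\Delta(\lambda)+\Delta(\lambda')$ on $\mathcal V$. If $\hat\lambda$ minimizes $\Delta$ on $\mathcal V$, then
\[
W_2^2(\hat\lambda,\nu_*)\le2\Delta(\nu_*)\le4W_2^2(\nu_*,\nu_0)+2\max_{g\in\mathcal T}\Big|\int g\,d(\nu_0-\tilde\nu)\Big| .
\]
Replacing $\bar Z$ by $\E Z_1$ changes the last maximum by at most $8M|\bar Z-\E Z_1|$. By Hoeffding's maximal inequality, its expectation is therefore at most
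\[
CM^2\sqrt{B^3/n}+8M\sqrt{d/n}\le C\,\frac{dk}{B^2}\le C\,\frac dk .
\]
Let $\hat\nu$ be the translate of $\hat\lambda$ by $\bar Z$. The claim follows from \eqref{eq:trunc}.
\end{proof}

\begin{proof}[Proof of \Cref{prop:upper}]
Each of $\rho$, $\mu_1$ and $\mu_2$ is the image of $\gamma_d$ under a $2\kappa L$-Lipschitz map. By \eqref{eq:hermite}, the covariance of $\mu_2$ has trace at most $4\kappa^2L^2s$. The constant predictor equal to the mean of the target responses thus has risk at most $Cs$.

For the second bound, apply Lemma~\ref{lem:learn}, after scaling, to each of the three samples. Choose a model in $\mathcal M_{d,s}(\kappa,L)$ whose triple $(\rho',\mu_1',\mu_2')$ minimizes the sum of the three $W_2$ distances to the estimates, up to an error $\sqrt{d/k}$. Since $W_2$ is separable, the choice can be made measurably from a countable set of models. By the triangle inequality and Theorem~\ref{thm:kim}, the true shadow $\mathcal S$ and the shadow $\mathcal S'$ of the chosen model satisfy $\E W_2^2(\mathcal S,\mathcal S')\le Cd/k$.

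Let $\widehat G$ be the target predictor of the chosen model. The map $(u,v)\mapsto v-\widehat G(u)$ is $\sqrt{1+\kappa^4}$-Lipschitz and vanishes $\mathcal S'$-almost everywhere. As in \cite[Lemma 5.1]{Kim26}, integrating over an optimal coupling of $\mathcal S$ and $\mathcal S'$ gives
\[
\|G-\widehat G\|^2_{L^2(\mu_1)}=\int|v-\widehat G(u)|^2\,d\mathcal S\le(1+\kappa^4)\,W_2^2(\mathcal S,\mathcal S').\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:minimax}, Corollary~\ref{cor:complexity} and Theorem~\ref{thm:sign}}
Let $t\le s$ and $2t\le d$. Fix a projection $F$ onto $s$ coordinates that include $u_1,u_3,\dots,u_{2t-1}$. Every regular pair $(\rho_1,\varphi)$ then defines the model
\begin{equation}\label{eq:embed}
\big(\rho_1,\ F,\ \varphi,\ \tfrac12|\cdot|^2\big)\in\mathcal M_{d,s}(\kappa,L).
\end{equation}
Here $\mu_2=F_\#\rho_1$, so the data can be simulated from $2n$ samples of $\rho_1$ and $n$ samples of $\mu_1$.

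\begin{lemma}\label{lem:twopoint}
If priors as in Theorem~\ref{thm:hidden} exist with $N=2n$, then every estimator satisfies
\[
\sup\E\|\widehat G-G\|^2_{L^2(\mu_1)}\ge t\,(\sin\theta-4\sqrt\eta)_+^2 ,
\]
where the supremum is over the models \eqref{eq:embed}.
\end{lemma}

\begin{proof}
Draw a pair from $\Lambda^+$ or $\Lambda^-$. Then draw the data and one further point $X\sim\rho_1$, and put
\[
U=\nabla\varphi(X),\qquad x=\pi_tX,\qquad y=\pi_tU .
\]
Let $Q^\pm$ be the joint law of the data and $U$. We have $\TV(Q^+,Q^-)\le\eta$, because $U$ is one more target sample.

The vector $\Re x$ consists of $t$ components of $G(U)$. Let $\hat g$ consist of the corresponding components of $\widehat G(U)$, and put $g^\pm=\Re(e^{\mp i\theta}y)$. Under $\Lambda^\pm$ we have $\|\Re x-g^\pm\|_{L^2}\le\eta\sqrt t$. Since $g^+-g^-=2\sin\theta\,\Im y$,
\[
\frac12\int|\hat g-g^+|^2dQ^++\frac12\int|\hat g-g^-|^2dQ^-\ge\sin^2\theta\int|\Im y|^2\,w\,dQ^+ ,
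\]
where $w\in[0,1]$ is the density of $Q^+\wedge Q^-$ with respect to $Q^+$.

Under $\Lambda^+$ we have $\E(1-w)\le\eta$. Also $\Im y$ is within $\eta\sqrt t$ in $L^2$ of the standard Gaussian vector $W=\Im(e^{i\theta}x)$. Since $\E|W|^4\le3t^2$, the Cauchy--Schwarz inequality gives $\E[w|W|^2]\ge t(1-\sqrt{3\eta})$. Therefore
\[
\big(\E[w|\Im y|^2]\big)^{1/2}\ge\sqrt t\,(1-\sqrt{3\eta}-\eta).
\]
By the triangle inequality, the square root of the risk averaged over the two priors is at least $\sqrt t\,(\sin\theta-\sqrt{3\eta}-2\eta)$, which is at least $\sqrt t\,(\sin\theta-4\sqrt\eta)$.
\end{proof}

Take $\eta=(\sin\theta)^2/64$, and let $c_1=c_1(\kappa,L)\in(0,\frac12]$ be a constant for which Theorem~\ref{thm:hidden} holds. We have shown that
\begin{equation}\label{eq:lower}
\mathcal R_n(d,s)\ge\frac{\sin^2\theta}{4}\,t\qquad\text{if }\ 1\le t\le\min\{s,c_1d\}\ \text{ and }\ \log(2n)\le c_1\frac dt\log(et).
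\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Write $u=d/\log n\ge1$ and $r=r_d(n)=u\log(eu)$.

For the lower bound, put $b=c_1/2$ and $b'=b/\log(e/b)$, and assume $n\le e^{b'd}$. Then $b'r\ge1$ and $c_1d\ge1$. Let
\[
t=\lfloor\min\{s,b'r,c_1d\}\rfloor\ge\frac{b'}2\min\{s,r\}.
\]
We claim that $t\le bu\log(et)$. This is clear if $t\le bu$. Otherwise
\[
\log(eu)\le\log(et/b)\le\log(et)\log(e/b),
\]
and the claim follows from $t\le b'u\log(eu)$. Hence $\log(2n)\le2d/u\le c_1\frac dt\log(et)$, and \eqref{eq:lower} applies.

For the upper bound, let $k=\lfloor c_2d/r\rfloor$, where $c_2$ is a small absolute constant. If $k=0$, then $r>c_2s$, and the first bound in Proposition~\ref{prop:upper} suffices. Otherwise, since $k\mapsto k\log(2ed/k)$ increases for $k\le d$,
\[
\log\binom{d+k}k\le k\log\frac{2ed}k\le c_2\,\frac{\log\big(2eu\log(eu)/c_2\big)}{\log(eu)}\,\log n\le\frac17\log n .
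\]
Proposition~\ref{prop:upper} now gives $\mathcal R_n(d,s)\le C\min\{s,d/k\}\le C'\min\{s,r\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Apply \eqref{eq:lower} with $t=\min\{s,\lfloor c_1d\rfloor\}\ge c_1s/2$, and take $\delta_0=c_1\sin^2\theta/8$. Since $\log(et)/t$ decreases for $t\ge1$,
\[
\log(2n_*)>c_1\frac dt\log(et)\ge c_1\frac ds\log(es)\ge c_1\log(ed).
\]
For large $d$ the factor $2$ can be absorbed. For the upper bound, apply Proposition~\ref{prop:upper} with $k=\lceil Cd/(\delta s)\rceil$, and use $\log\binom{d+k}k\le k\log(e+ed/k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Let $\mathcal M^\pm$ consist of the models \eqref{eq:embed}, with $s=t=1$, that come from $(1,\eta,\pm)$-rotating pairs. If $X\sim\rho_1$ and $U=\nabla\varphi(X)$, then $V=G(U)=X_1$ is standard Gaussian. Since $\theta=\pi/2$, we have $\E|U_2\mp X_1|^2\le\eta^2$.

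Part (i) follows from Theorem~\ref{thm:hidden} with $t=1$ and $N=2n$, because the two average error probabilities of any test sum to at least $1-\eta$. In part (ii), an error requires $|V|\le\sqrt\eta$ or $|U_2\mp V|\ge\sqrt\eta$. These events have probabilities at most $\sqrt\eta$ and $\eta$. For the last assertion, keep only the pairs whose source is the measure in Theorem~\ref{thm:known}, and use that theorem.
\end{proof}

\section{Conclusion}
We have determined, up to constants and for $n\le e^{cd}$, the minimax risk of unpaired transfer through the shadow when the source is a bi-Lipschitz image of a Gaussian and the Brenier maps are bi-Lipschitz. Under these assumptions, a small fixed error on one prescribed response coordinate costs exponentially many samples. Regularity of the potentials and Gaussian concentration of the marginals do not make a few paired target observations dispensable.

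Two questions remain open. The first concerns log-concave marginals. Our densities oscillate rapidly, and this is what lets the map $P$ store a copy of a feature. We do not know whether a scalar Lipschitz predictor can be transferred between well-conditioned strongly log-concave measures with polynomially many unpaired samples.

The second concerns a known source. For a scalar response and a small fixed error, our results place the sample complexity between $e^{c\sqrt d}$ and $e^{Cd}$. The exponent $1/2$ arises because the same Gaussian displacement must both escape detection and conceal the phases. We do not know whether it is optimal.

\section*{AI use}
The results and the text of this paper were produced by an AI system.

\appendix
\section{Random maps with bounded derivatives}\label{app}

We prove Lemma~\ref{lem:field}. The first step cuts off a Gaussian field wherever its derivatives are too large.

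\begin{lemma}\label{lem:tame}
Let $\lambda>0$, $m'\le m$, and let $\Omega\subset\R^m$ be closed. Let $H_0$ be a smooth centered Gaussian field on a neighborhood of $\Omega$, with $m'$ independent and identically distributed components. Assume that at every point of $\Omega$, each derivative of order $j\le3$ of a component along unit vectors has standard deviation at most $C\lambda^j$. Then there is a random $C^{1,1}$ map $H:\R^m\to\R^{m'}$ such that, for every realization,
\[
\|DH\|\le C\lambda\sqrt m,\qquad\|D^2H\|\le C\lambda^2\sqrt m .
\]
Moreover, for each $\zeta$ with $\bar B(\zeta,1/\lambda)\subset\Omega$, we have $H=H_0$ near $\zeta$ with probability at least $1-e^{-m}$.
\end{lemma}

\begin{proof}
By scaling we may assume $\lambda=1$. Fix a ball $\bar B(\zeta,1)\subset\Omega$ and $j\in\{0,1,2\}$. Consider the Gaussian process
\[
\langle u,D^jH_0(w)(v_1,\dots,v_j)\rangle,\qquad w\in\bar B(\zeta,1),\quad|u|,|v_i|\le1 .
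\]
Its index set is a product of at most four unit balls, each of dimension at most $m$. Its variance is at most $C$, and its canonical distance is at most $C$ times the Euclidean distance. By Dudley's entropy bound and the Borell--TIS inequality \cite{AT07}, there is $C_2$ such that, with probability at least $1-e^{-m}$,
\begin{equation}\label{eq:good}
|H_0|+\|DH_0\|+\|D^2H_0\|\le C_2\sqrt m\qquad\text{on }\bar B(\zeta,1).
\end{equation}

Let $E$ be the random closed set of all $\zeta$ for which $\bar B(\zeta,1)\subset\Omega$ and \eqref{eq:good} holds. Let $f=\min\{1,\mathrm{dist}(\cdot,E)\}$, and consider its Lasry--Lions regularization
\[
g(\zeta)=\sup_v\inf_w\Big[f(w)+\tfrac52|w-v|^2-5|v-\zeta|^2\Big].
\]
Since $f$ is bounded and $1$-Lipschitz, $g$ is $1$-Lipschitz, $\nabla g$ is $10$-Lipschitz, and $|g-f|\le\frac1{10}$, in every dimension \cite{LL86}. Fix a smooth function $\beta:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac15]$ and $0$ on $[\frac3{10},\infty)$. Then $\beta\circ g$ equals $1$ within distance $\frac1{10}$ of $E$ and vanishes beyond distance $\frac25$. Put $H=(\beta\circ g)H_0$, extended by zero. The bounds follow from \eqref{eq:good} and the product rule.
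\end{proof}

We also use the following consequence of Pinsker's inequality. If $\Id+\Sigma$ is a covariance matrix, then
\begin{equation}\label{eq:gausstv}
\TV\big(\mathcal N(0,\Id+\Sigma),\mathcal N(0,\Id)\big)\le2\|\Sigma\|_{HS}.
\end{equation}
Indeed, the relative entropy is at most $\frac12\|\Sigma\|_{HS}^2$ when $\|\Sigma\|_{HS}\le\frac12$, and the bound is trivial otherwise.

\begin{proof}[Proof of Lemma~\ref{lem:field}]
Put $\lambda=\sqrt{k/m}$.

\emph{The map $H$.} Write $\hat\zeta=\zeta/|\zeta|$ and $\Omega=\{|\zeta|\ge\sqrt m/4\}$. Let each component of $H_0$ be the contraction of $\hat\zeta^{\otimes k}$ with its own tensor of independent standard Gaussians. Its covariance is $\langle\hat\zeta,\hat\zeta'\rangle^k$.

Near the diagonal this covariance equals $e^{kf}$, where $f=\log\langle\hat\zeta,\hat\zeta'\rangle$. The function $f$ and its first derivatives vanish on the diagonal. The variance of a derivative of order $j\le3$ along $v_1,\dots,v_j$ is a derivative of order $2j$ of $e^{kf}$ on the diagonal. By homogeneity, the derivatives of $f$ of order $r\le6$ that occur there are at most $C|\zeta|^{-r}$. The constant is absolute because $\zeta,v_1,\dots,v_j$ span at most four dimensions. In Fa\`a di Bruno's formula only factors of order at least two survive, so there are at most $j$ factors in each term. The variance is thus at most $Ck^jm^{-j}$ on $\Omega$. Lemma~\ref{lem:tame} now gives a map $H$ satisfying (i).

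Since $k\ge16$, the ball $\bar B(\zeta,1/\lambda)$ lies in $\Omega$ whenever $|\zeta|\ge\sqrt m/2$. Therefore $H=H_0$ near all of $\zeta_1,\dots,\zeta_N$, except with probability $CNe^{-c_*m}$.

Condition on these points. At one point $\zeta$, the radial derivative of $H_0$ vanishes. For each component, its value and its $m-1$ derivatives along an orthonormal basis of $\zeta^\perp$, the latter multiplied by $|\zeta|/\sqrt k$, are independent standard Gaussians. This is the law \eqref{eq:ideal}. For two different points with $\varrho=\langle\hat\zeta,\hat\zeta'\rangle$, the covariances between these variables have the forms
\[
\varrho^k,\qquad\sqrt k\,\varrho^{k-1}\langle v,\hat\zeta'\rangle,\qquad\varrho^{k-1}\langle v,v'\rangle+(k-1)\varrho^{k-2}\langle v,\hat\zeta'\rangle\langle\hat\zeta,v'\rangle ,
\]
where $v\perp\zeta$ and $v'\perp\zeta'$ are unit vectors. Each is at most $k|\varrho|^{k-2}$ in absolute value. For independent Gaussian points,
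\[
\E\varrho^{2(k-2)}=\prod_{i=0}^{k-3}\frac{2i+1}{m+2i}\le\Big(\frac{2k}m\Big)^{k-2}.
\]
The off-diagonal part $\Sigma$ of the joint covariance has at most $m'N^2m^2$ nonzero entries. Hence
\[
\E\|\Sigma\|_{HS}\le\sqrt{m'}\,Nmk\Big(\frac{2k}m\Big)^{(k-2)/2}\le Nm^3\Big(\frac{2k}m\Big)^{k/2},
\]
and \eqref{eq:gausstv} proves (ii).

\emph{The map $H'$.} Apply Lemma~\ref{lem:tame} with $\Omega=\R^m$ to the smooth scalar Gaussian field $H_0'$ with covariance $e^{-\lambda^2|\zeta-\zeta'|^2/2}$. This gives (i), and $H'=H_0'$ near the $N$ given points except with probability $Ne^{-m}$. Each vector $\lambda^{-1}\nabla H_0'(\zeta_j)$ is standard Gaussian. The cross-covariance of two of them is
\[
(\Id-ww^\top)e^{-|w|^2/2},\qquad w=\lambda(\zeta_i-\zeta_j).
\]
Since $|w|^2\ge k$, its entries are at most $Ce^{-k/4}$ in absolute value. Now \eqref{eq:gausstv} proves (iii).
\end{proof}

\end{document}
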